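\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\Bpi}{\mathcal{B}_\pi}
\newcommand{\Bpihat}{\hat{\mathcal{B}}_\pi}
\newcommand{\Rad}{\hat{\mathcal{R}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Black-box Off-policy Estimation with Large Weight Models:\\
A Sharp Threshold and a Hidden Discount Factor}
\author{Claude}
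\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The black-box estimator of Mousavi et al.~\cite{mousavi} evaluates the undiscounted reward of a policy by reweighting $n$ logged transitions until they look stationary. Its guarantee needs a weight model of small Rademacher complexity. We ask what it estimates when the model is large, as models in supervised learning often harmlessly are. We consider chains with a positive transition density, any universal kernel, and an arbitrarily small fixed ridge on the Gram matrix. For norm-ball models, we show that on \emph{every} off-policy instance the estimator is consistent if and only if the Rademacher complexity vanishes. For linear models with $p\sim\alpha n$ parameters, we find the exact limit, which depends on neither the kernel nor the ridge. For reversible chains and evenly spread parameters, this limit is, to first order in the distribution shift, the \emph{discounted} value with $\gamma=(n-p)/(n+p)$. We also prove failure without a ridge in three settings, including free weights with any kernel.
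\end{abstract}

\section{Introduction}

Off-policy estimation asks for the long-term reward of a target policy, given transitions that were logged in some other way. Weighting by ratios of stationary distributions avoids the exponential variance of trajectory weights~\cite{liu18}. Mousavi, Li, Liu and Zhou~\cite{mousavi} turned this idea into a black-box method. They put a weight on each transition, and minimize the maximum mean discrepancy (MMD) between the weighted starting points and the weighted end points. The method needs neither the behavior policy nor a discount factor.

The weights come from a model, and the analysis in \cite{mousavi} is informative when the Rademacher complexity of that model tends to zero. There are two reasons to suspect that this condition is only a convenience:
\begin{itemize}
\item The method descends from black-box importance sampling~\cite{liulee}, which is consistent with one free weight per sample.
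\item In regression, many predictors generalize although their class has no useful uniform bound. A small penalty on the variance of the weights might control a large model in the same way.
\end{itemize}

We therefore ask what the black-box estimator converges to when its weight model grows in proportion to the data. Our answer has three parts, the first two for the objective with an arbitrarily small ridge:
\begin{itemize}
\item Vanishing Rademacher complexity is necessary as well as sufficient for consistency (Theorem~\ref{thm:iff}). This holds for each off-policy instance separately, even though the model contains the true ratio.
\item For linear models with $p\sim\alpha n$ parameters, we compute the limit (Theorem~\ref{thm:limit}). To first order, a component of the distribution shift with autocorrelation time $\tau$ survives with the factor $\alpha\tau/(1+\alpha\tau)$. For reversible chains this amounts to discounting with $\gamma=(1-\alpha)/(1+\alpha)$ (Theorem~\ref{thm:discount}). Ten samples per parameter give $\gamma=9/11$, however large the dataset.
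\item Removing the ridge does not restore consistency when the observations carry high-dimensional noise, when the kernel is generic, or when the weights are free (Theorems~\ref{thm:noridge} and~\ref{thm:reversal}).
\end{itemize}
We first discuss earlier work and fix the setting. We then state the results and work out two examples. The theorems are proved in the appendices.

\paragraph{Notation.}
We write $\mu(f)=\int f\,d\mu$ and $\osc(f)=\sup f-\inf f$. The probability simplex in $\Rset^n$ is $\Delta([n])$. On $\Rset^n$, $\norm{\cdot}$ is the Euclidean norm, $\ip{u}{v}=\frac1n\sum_iu_iv_i$, and $\norm{u}_n^2=\ip{u}{u}$. The empirical Rademacher complexity of $B\subset\Rset^n$ is $\Rad(B)=\E_\sigma\sup_{u\in B}\ip{\sigma}{u}$, with $\sigma$ uniform on $\{\pm1\}^n$. Limits of random quantities are in probability.

\section{Related works}

Stationary ratios can be learned by minimax, dual or power-iteration methods~\cite{liu18,dualdice,mwl,vpm}. The guarantees for these methods give sufficient conditions for success. So does Theorem~4.2 of \cite{mousavi}, from which the sufficiency half of our Theorem~\ref{thm:iff} is adapted. Capacity conditions are known to be necessary for distribution-free learning~\cite{alon}, but that is a statement about the worst distribution.

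The closest works concern free weights. Wang, Qi and Wong~\cite{wqw} observe that naive balancing weights for discounted problems depend on the next state. A dimension count suggests to them that such weights may be inconsistent, and they remove the dependence by a projection step. Li and Jiang~\cite{qmmr} show that free weights succeed in a finite-horizon recursion. They also give a two-state example with five transitions in which free weights break the infinite-horizon loss (their Appendix~F.1). The observation that weights can adapt to next states is thus theirs. To our knowledge, the threshold at which this destroys consistency, and the limit beyond it, were not known.

The term that drives our limit is of the same kind as the double-sampling bias of residual algorithms~\cite{baird} and the many-instrument bias of two-stage least squares~\cite{bekker,manyiv}. We take the proportional asymptotics and the use of leverages from the latter literature. Proportional limits for on-policy LSTD with random features appear in \cite{brellmann}, and Ollivier~\cite{ollivier} used reversibility to reinterpret temporal-difference learning. We also use Elton's theorem~\cite{elton}, and El Karoui's observation that high-dimensional noise acts on a kernel matrix like a ridge~\cite{elkaroui}.

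\section{Problem Setting}

Let $\Xset=\mathcal S\times\mathcal A$ be a compact metric space of state-action pairs. A target policy $\pi$ induces a Markov kernel $P_\pi$ on $\Xset$. We write $\Pop f(x)=\int f(y)P_\pi(dy|x)$. The backward flow operator $\Bpi$ of \cite{mousavi} is the adjoint of $\Pop$. The goal is to estimate $\rho_\pi=d_\pi(R)$, where $d_\pi=\Bpi d_\pi$ is the stationary distribution and $R$ is a continuous reward function.

The data are independent pairs $(x_i,x_i')$, with $x_i\sim\mu$ and $x_i'\sim P_\pi(\cdot|x_i)$, and rewards $r_i=R(x_i)$. The action in $x_i'$ is drawn from $\pi$, as in the proof of Theorem~4.2 of \cite{mousavi}. We put $X=(x_1,\dots,x_n)$, and identify a function $f$ with the vector $(f(x_i))_i$ when convenient. An instance is \emph{off-policy} if $\mu\ne d_\pi$. The following is assumed unless we say otherwise.

\begin{ass}\label{ass}
The distribution $\mu$ has full support, and $P_\pi(dy|x)=q(x,y)\mu(dy)$ with $q$ continuous and strictly positive. The kernel $k$ is continuous and universal, that is, its reproducing kernel Hilbert space $\Hset$ is dense in $C(\Xset)$.
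\end{ass}

These conditions are favorable to estimation. By Doeblin's theorem $d_\pi$ is unique, and its density $u_\pi$ with respect to $\mu$ is continuous and positive. The map
\[
g\mapsto h_g:=\sum_{t\ge0}\Pop^t\big(g-d_\pi(g)\big)
\]
is bounded on $L^2(\mu)$ and on $C(\Xset)$, and $h_g-\Pop h_g=g-d_\pi(g)$.

Weights $w$ define $d_w=\sum_iw_i\delta_{x_i}$ and $\Bpihat d_w=\sum_iw_i\delta_{x_i'}$. The squared MMD between these is
\[
\ell(w)=\Big\|\sum_iw_i\big(k(x_i,\cdot)-k(x_i',\cdot)\big)\Big\|_{\Hset}^2 .
\]
A \emph{weight model} is a closed convex set $\Wset_n\subset\Rset^n$ that depends measurably on $X$, such as the values of a function class on the sample. The estimator is
\begin{equation}\label{eq:est}
\hat w=\argmin_{w\in\Delta([n]),\ nw\in\Wset_n}\ \ell(w)+\epsilon\norm{w}^2,
\qquad \hat\rho_\pi=\sum_i\hat w_ir_i .
\end{equation}
Until Section~\ref{sec:noridge}, $\epsilon>0$ is any fixed constant. It adds $\epsilon I$ to the Gram matrix, which is both the usual numerical safeguard and the usual variance penalty for balancing weights~\cite{kallus}. For weights of order $1/n$ it changes the loss by $O(\epsilon/n)$. The objective printed in \cite{mousavi} has $\epsilon=0$.

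\section{Black-box estimation with large weight models}

\subsection{Hiding a violation of stationarity}

Suppose the weights are free. Take a bounded $g$ with $\mu(g)=0$, and add
\begin{equation}\label{eq:idea}
t_i=-g(x_i')/q(x_i,x_i')
\end{equation}
to $nw_i$. Since $\E[t_i|x_i]=0$, the limit of $d_w$ does not change. The limit of $\Bpihat d_w$ moves by $-g\mu$. Thus a violation of the fixed-point equation can be hidden from the loss. Hiding a violation of size $\lambda$ costs $O(\lambda^2)$ in weight variance, while moving by $\lambda$ from $d_\pi$ toward $\mu$ saves order $\lambda$.

The main technical work is to reproduce \eqref{eq:idea} inside an arbitrary convex model, with nonnegative weights, and so accurately that the remaining loss is $o(1/n)$. At that accuracy every fixed ridge prefers the wrong weights.

\subsection{Theoretical Analysis}

\paragraph{Consistency.}
We first consider bounded norm balls that contain the uniform weights and the true ratio with room to spare.

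\begin{thm}\label{thm:iff}
Let $\Wset_n\subset[-M,M]^n$ be symmetric about the origin and contain $2\cdot\one$ and $2u_\pi$.
\begin{enumerate}
\item[(a)] If $\Rad(\Wset_n)\to0$, then $\hat\rho_\pi\to\rho_\pi$ for every $R\in C(\Xset)$.
\item[(b)] Suppose $\mu\ne d_\pi$. For every $\beta>0$ there is $\eta>0$, depending only on $\beta,M,\mu,q$, such that for the reward $R=u_\pi$,
\[
\Pr\big(\Rad(\Wset_n)\ge\beta\ \text{ and }\ \hat\rho_\pi\ge\rho_\pi-\eta\big)\to0 .
\]
\end{enumerate}
Hence, on an off-policy instance, the estimator is consistent for all continuous rewards if and only if $\Rad(\Wset_n)\to0$. If $\Wset_n$ is the section of $[-M,M]^n$ by a subspace of dimension $p$, this condition is $p/n\to0$.
\end{thm}

The rewards for which the estimator is consistent form a closed subspace of $C(\Xset)$, because $\hat\rho_\pi$ is linear in $R$ and bounded by $\norm{R}_\infty$. Failure for one reward therefore means failure for an open dense set of rewards. The proof of (b) also applies to a global minimizer over any larger model, convex or not.

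\paragraph{The limit.}
Now let $\Wset_n$ be a subspace of dimension $p$ containing $\one$, with orthogonal projection $\Pi$. Its leverage measure $\nu_n=\frac1n\sum_i\Pi_{ii}\delta_{x_i}$ has mass $p/n$ and records where the parameters are spent. For weights that are constant on cells of $m$ neighboring points, $\nu_n\to\mu/m$. Let $\Cov_x$ denote covariance under $P_\pi(\cdot|x)$. For a finite measure $\nu$, define a bounded positive semidefinite operator $\Sigma_\nu$ on $L^2(\mu)$ by
\[
\mu(f\,\Sigma_\nu g)=\int\Cov_x(h_f,h_g)\,\nu(dx).
\]

\begin{thm}\label{thm:limit}
Suppose that $\nu_n$ converges weakly to a deterministic measure $\nu$ of mass $\alpha>0$, and that $\min_{v\in\Wset_n}\max_i|v_i-f(x_i)|\to0$ for each $f\in C(\Xset)$. If the constraint $w\ge0$ is dropped from \eqref{eq:est}, then for every $R\in C(\Xset)$,
\[
\hat\rho_\pi\to\rho_\nu:=\mu(u_\nu R),\qquad\text{where}\qquad u_\nu=(I+\Sigma_\nu)^{-1}u_\pi .
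\]
The same holds with the constraint $w\ge0$ if $\norm{\Pi}_{\infty\to\infty}\le\Lambda$ for all $n$ and
\begin{equation}\label{eq:pos}
\Lambda\osc(h_{u_\nu})<\min u_\nu .
\end{equation}
For fixed $P_\pi$ and $\Lambda$, condition \eqref{eq:pos} holds whenever $\norm{u_\pi-1}_\infty$ is small enough.
\end{thm}

No rate of approximation is required, and neither $k$ nor $\epsilon$ appears in the limit. Cell models and free weights have $\Lambda=1$.

\paragraph{Discounting.}
To interpret the limit, define $S$ on $L^2(d_\pi)$ by $d_\pi(f\,Sg)=\int\Cov_x(h_f,h_g)\,d_\pi(dx)$. This is the covariance operator in the central limit theorem for the target chain, so its eigenvalues are integrated autocorrelation times.

\begin{thm}\label{thm:discount}
Let $\nu=\alpha\mu$ with $0<\alpha\le1$. Write $\mu=(1+\phi)d_\pi$, and suppose $\delta:=\norm{\phi}_\infty<1$. Then
\[
|\rho_\nu-\tilde\rho|\le\frac{2\delta^2}{1-\delta}\sqrt{\Var_{d_\pi}(R)},
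\qquad\text{where}\qquad
\tilde\rho=\rho_\pi+d_\pi\big(R\cdot\alpha S(I+\alpha S)^{-1}\phi\big).
\]
If $P_\pi$ is reversible, then $\tilde\rho$ is the discounted value started from the pooled data distribution $\bar\mu=(\mu+\Bpi\mu)/2$:
\[
\tilde\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\,\bar\mu(\Pop^tR),\qquad \gamma=\frac{1-\alpha}{1+\alpha}.
\]
\end{thm}

The bias of naive averaging is $d_\pi(R\phi)$, which is of first order in the shift. The error above is of second order, uniformly in $\alpha$ and in the mixing time. Removing most of the bias along a mode with autocorrelation time $\tau$ therefore takes $n\gg p\tau$. Reversibility is a natural condition for Markov reward processes, where $\Xset$ is the state space. It is used only for the last identity.

\subsection{Black-box estimator without a ridge}\label{sec:noridge}

We now set $\epsilon=0$. The next result gives two cases in which the kernel supplies the ridge by itself.

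\begin{thm}\label{thm:noridge}
\begin{enumerate}
\item[(a)] Let $k(x,x)=1$ for all $x$. Append to each of the $2n$ observed points an independent uniform unit vector $z\in\Rset^D$, with $D/n\to\infty$. Use the kernel $k(x,\bar x)\exp(-\kappa\norm{z-\bar z}^2/2)$ for a fixed $\kappa>0$. Then Theorems~\ref{thm:iff} and~\ref{thm:limit} hold with $\epsilon=0$.
\item[(b)] In Theorem~\ref{thm:iff}(b), suppose that $\mu$ has no atoms and $\Rad(\Wset_n)\ge\beta$ for all $n$. There is a dense $G_\delta$ set of continuous positive semidefinite kernels, in the uniform norm, for which the estimator with $\epsilon=0$ satisfies $\limsup_n\Pr(\hat\rho_\pi<\rho_\pi-\eta)=1$.
\end{enumerate}
\end{thm}

With free weights no kernel avoids the problem, because the loss does not see the direction of time. We break ties in \eqref{eq:est} by least Euclidean norm.

\begin{thm}\label{thm:reversal}
Let $\Wset_n=\Rset^n$, $\epsilon\ge0$ and $\mu\ne d_\pi$. The reversed pairs $(x_i',x_i)$ are data from another chain on $\Xset$ that satisfies Assumption~\ref{ass}, with stationary distribution $\check d\ne d_\pi$. If $\check\rho$ is the estimate computed from them, then for every $R\in\Hset$,
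\[
\E|\hat\rho_\pi-d_\pi(R)|+\E|\check\rho-\check d(R)|\ \ge\ |d_\pi(R)-\check d(R)|-O(n^{-1/2}).
\]
\end{thm}

\section{Examples}

Both examples have a single action and can be solved by hand. We compare the estimator with naive averaging.

\subsection{A slow switch}
Let $\Xset=\{\pm1\}\times[0,1]$, and let $R$ be the first coordinate. At each step the sign flips with probability $(1-\lambda)/2$ and the second coordinate is redrawn uniformly, so $\rho_\pi=0$. Under $\mu$ the sign has mean $b$ and the second coordinate is independent and uniform. Tie the weights in cells of $m$ consecutive points of equal sign, so that $\alpha=1/m$.

Put $\tau=(1+\lambda)/(1-\lambda)$. Then $h_R=R/(1-\lambda)$ and $\Cov_x(h_R,h_R)=\tau$. The function $u_\pi-1=-b(R-b)/(1-b^2)$ is an eigenfunction of $\Sigma_\nu$ with eigenvalue $\alpha\tau/(1-b^2)$. Therefore
\[
u_\nu=1-\frac{b(R-b)}{1-b^2+\alpha\tau},\qquad
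\rho_\nu=b\cdot\frac{\alpha\tau}{1-b^2+\alpha\tau}.
\]
Take $m=10$, $\lambda=0.98$ and $b=0.1$. Condition \eqref{eq:pos} holds, since $\osc(h_{u_\nu})<0.92$ and $\min u_\nu>0.99$. The estimator \eqref{eq:est} converges to $10b/11$, while naive averaging converges to $b$.

\subsection{A Gaussian autoregression}
This example needs only symmetry, and not Assumption~\ref{ass}. Let $x\sim N(b,1)$ and $x'\,|\,x\sim N(\lambda x,1-\lambda^2)$ with $|\lambda|<1$. Give a transition the reward $(x+x')/2$, so $\rho_\pi=0$. Use free weights, any translation-invariant kernel and any $\epsilon\ge0$.

With $c=(1+\lambda)b$, the map $(x,x')\mapsto(c-x',c-x)$ preserves the law of the data and the function $\ell$. It sends $\hat\rho_\pi$ to $c-\hat\rho_\pi$. Hence $\E\hat\rho_\pi=c/2$ for every $n$, which is exactly the expectation of the naive average.

\section{Conclusions}

A large weight model lets the black-box estimator satisfy the stationarity equation by selecting transitions according to their outcomes. We found the capacity at which this happens and the value that results. Our analysis concerns global minimizers, independent data, sampled next actions and noisy transitions. It says nothing against deterministic dynamics or early stopping. Two cases are left open: the exact limit when \eqref{eq:pos} fails, and the behavior at $\epsilon=0$ for a prescribed kernel on a fixed space when $p<n$.

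\appendix

\section{Reformulation of the Objective}\label{app:setup}

For a function $f$ on $\Xset$, define vectors in $\Rset^n$ by
\[
(Af)_i=f(x_i)-f(x_i'),\qquad(\bar Af)_i=f(x_i)-\Pop f(x_i),\qquad(Nf)_i=\Pop f(x_i)-f(x_i').
\]
Thus $A=\bar A+N$. Given $X$, the entries of $Nf$ are independent and centered. Throughout, $C$ denotes constants that do not depend on $n$ or on the test function $f$. Since $q$ is bounded,
\begin{equation}\label{eq:mom}
\E(\bar Af)_i^2\le C\Var_\mu(f),\qquad \E[(Nf)_i^2\,|\,X]\le C\Var_\mu(f).
\end{equation}

Define $A^*:\Rset^n\to\Hset$ by $\langle A^*u,f\rangle_\Hset=\ip{u}{Af}$, and likewise $\bar A^*$ and $N^*$. With $u=nw$, the objective in \eqref{eq:est} is $\epsilon/n$ times
\[
F(u)=\norm{u}_n^2+\frac n\epsilon\norm{A^*u}_\Hset^2 .
\]
Put $\hat u=n\hat w$. The proofs of Theorems~\ref{thm:iff} and~\ref{thm:limit} use only that $\hat u$ is feasible and that $F(\hat u)\le(1+o_P(1))\min F$. Approximating $h$ uniformly by elements of $\Hset$ shows that
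\begin{equation}\label{eq:test}
F(u_n)=O_P(1)\quad\Longrightarrow\quad\ip{u_n}{Ah}\to0\ \text{ for every }h\in C(\Xset).
\end{equation}

For bounded $g$, define $Jg\in\Hset$ by $\langle Jg,f\rangle_\Hset=\Cov_\mu(g,f)$. Let $\Hset_0$ be the orthogonal complement of the constant functions in $\Hset$. The maps $A^*,\bar A^*,N^*,J$ take values in $\Hset_0$. The set $\{Jg:g\in C(\Xset)\}$ is dense in $\Hset_0$, because an $f$ orthogonal to $Jf$ is constant.

Fix an orthonormal basis $(f_l)$ of $\Hset$. Then $\sum_l\Var_\mu(f_l)\le\sup_xk(x,x)<\infty$. So if random elements $\zeta_n\in\Hset_0$ satisfy
\begin{equation}\label{eq:tight}
\E\langle\zeta_n,f\rangle_\Hset^2\le C\Var_\mu(f)\quad\text{for all }f\in\Hset,
\end{equation}
they have bounded second moments and uniformly small tails in this basis, and hence are tight. In particular, with $g_0=1-\int q(x,\cdot)\mu(dx)$, the normalized sums of independent centered terms
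\begin{equation}\label{eq:two}
\sqrt n\,A^*u_\pi\quad\text{and}\quad\sqrt n\,(A^*\one-Jg_0)\quad\text{are tight.}
\end{equation}

We call a sequence of random vectors $v_n\in\Rset^n$ \emph{nearly balanced} if
\[
A^*v_n=Jg_n+\zeta_n/\sqrt n,
\]
where $g_n$ is determined by $X$, $\norm{g_n}_\infty\to0$, and $\zeta_n$ is tight in $\Hset_0$. Sums of such sequences are nearly balanced.

\section{Proof of Theorem~\ref{thm:iff}}

\paragraph{Part (a).}
The vector $u_\pi/\ip{u_\pi}{\one}$ is feasible with probability tending to one. By \eqref{eq:two}, $F(\hat u)=O_P(1)$. Since $\bar Ah_R=R-\rho_\pi$,
\[
\hat\rho_\pi-\rho_\pi=\ip{\hat u}{Ah_R}-\ip{\hat u}{Nh_R}.
\]
The first term vanishes by \eqref{eq:test}. For the second, symmetrization and contraction give
\[
\E\Big[\sup_{u\in\Wset_n}|\ip{u}{Nh_R}|\ \Big|\ X\Big]\le2\osc(h_R)\,\Rad(\Wset_n)\to0 .
\]

\paragraph{Part (b).}
We may assume $\beta\le M$. On the event $\Rad(\Wset_n)<\beta$, which is determined by $X$, replace $\Wset_n$ by $[-M,M]^n$. This lets us assume that $\Rad(\Wset_n)\ge\beta$ always. Lemma~\ref{lem:hide} below, applied to $B_n=\Wset_n/M$, gives $T_ng_0\in C_1B_n$, where $C_1$ depends only on $\beta,M,\mu,q$.

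Let $\chi^2=\Var_\mu(u_\pi)$, which is positive because $\mu\ne d_\pi$. Choose $\lambda\in(0,\frac12)$ so small that
\[
\lambda C_1\le\tfrac14\min u_\pi\qquad\text{and}\qquad\theta^2:=(1-\lambda)^2+\lambda^2C_1^2/\chi^2<1 ,
\]
and set
\[
v=(1-\lambda)u_\pi+\lambda(\one-T_ng_0).
\]
Then $v\in\frac34\Wset_n$, and every entry of $v$ is at least $\frac14\min u_\pi$. Since $T_ng_0$ is orthogonal to $\one$ and $u_\pi$, we have $\ip{v}{\one}\to1$ and $\norm{v}_n^2\le1+\theta^2\chi^2+o_P(1)$.

By \eqref{eq:two} and Lemma~\ref{lem:hide}, $v$ is nearly balanced. Take $t$ from Lemma~\ref{lem:repair}. The vector $(v-t)/\ip{v-t}{\one}$ is feasible with probability tending to one, and its objective is $\norm{v}_n^2+o_P(1)$. Therefore
\[
\norm{\hat u-\one}_n^2=\norm{\hat u}_n^2-1\le F(\hat u)-1\le\theta^2\chi^2+o_P(1).
\]
For $R=u_\pi$, the Cauchy--Schwarz inequality now gives
\[
\hat\rho_\pi=\ip{\one}{u_\pi}+\ip{\hat u-\one}{u_\pi-\one}\le1+\theta\chi^2+o_P(1),
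\]
whereas $\rho_\pi=1+\chi^2$. This proves (b) with $\eta=(1-\theta)\chi^2/2$. The claim about subspaces follows from Lemma~\ref{lem:linear}. \qed

\medskip
In the lemmas, a \emph{body} is a closed convex symmetric subset $B$ of $[-1,1]^n$, and $|y|_B=\sup_{t\in B}\ip{y}{t}$ is its dual seminorm. For a subspace $L$, the minimax theorem gives
\begin{equation}\label{eq:dual}
|y|_{B\cap L^\perp}=\inf_{z\in L}|y-z|_B .
\end{equation}
Recall that a ball of radius $r$ in a seminormed space of dimension $m$ has an $r'$-net of size at most $(1+2r/r')^m$.

\begin{lem}\label{lem:shatter}
For every $\beta\in(0,1]$ there are $c_1,c_2>0$ such that the following holds for all large $n$. If $B$ is a body with $\Rad(B)\ge\beta$ and $\dim L\le c_1n$, then there is $\mathcal I\subset[n]$ with $|\mathcal I|\ge c_2n$ such that the coordinate projection of $B\cap L^\perp$ to $\Rset^{\mathcal I}$ contains $[-c_2,c_2]^{\mathcal I}$.
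\end{lem}

\begin{proof}
For a sign vector $\sigma$ we have $|\sigma|_B\le1$, so the infimum in \eqref{eq:dual} may be restricted to $|z|_B\le2$. This set has a $\beta/4$-net of size at most $(1+16/\beta)^{c_1n}$. For fixed $z$, symmetry gives
\[
\E|\sigma-z|_B=\tfrac12\E\big(|\sigma-z|_B+|\sigma+z|_B\big)\ge\beta .
\]
By McDiarmid's inequality, $\Pr(|\sigma-z|_B\le\beta/2)\le e^{-\beta^2n/8}$. Choose $c_1$ with $c_1\log(1+16/\beta)=\beta^2/16$. For large $n$, a union bound gives $|\sigma|_{B\cap L^\perp}\ge\beta/4$ with probability at least $1/2$. Hence $\Rad(B\cap L^\perp)\ge\beta/8$.

Elton's theorem~\cite{elton} states that for each $\beta'>0$ there is $c_2>0$ with the following property. If $z_1,\dots,z_n$ lie in the unit ball of a real normed space and $\E\norm{\sum_i\sigma_iz_i}\ge\beta'n$, then some $\mathcal I$ with $|\mathcal I|\ge c_2n$ satisfies $\norm{\sum_{i\in\mathcal I}y_iz_i}\ge c_2\sum_{i\in\mathcal I}|y_i|$ for all real $y_i$. Apply it to the coordinate vectors and the seminorm $n|\cdot|_{B\cap L^\perp}$, modulo its kernel. The conclusion says that the support function of the projection dominates that of $[-c_2,c_2]^{\mathcal I}$.
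\end{proof}

\begin{lem}\label{lem:hide}
Let $B_n$ be bodies determined by $X$ with $\Rad(B_n)\ge\beta$. There is $C_0$, depending only on $\beta$ and $\min q$, with the following property. For functions $g_n$ determined by $X$ with $\norm{g_n}_\infty\le1$, and all large $n$, there are vectors $T_ng_n\in C_0B_n$, orthogonal to $\one$ and $u_\pi$, such that $\sqrt n\,(A^*T_ng_n-Jg_n)$ is tight.
\end{lem}

When the lemma is used for a general bounded $g$, we apply it to $g/\norm{g}_\infty$ and multiply the result by $\norm{g}_\infty$.

\begin{proof}
Let $e_1\ge e_2\ge\cdots$ be the eigenvalues of $\bar A\bar A^*$, and put $m=\lfloor c_1n\rfloor-2$. Let $L$ be spanned by $\one$, $u_\pi$ and the first $m$ eigenvectors. For fixed $l_0\le m$, Ky Fan's inequality gives
\[
(m+1-l_0)\,e_{m+1}\le\sum_{j>l_0}e_j\le\sum_{l>l_0}\norm{\bar Af_l}_n^2 .
\]
By \eqref{eq:mom}, the right side has mean at most $C\sum_{l>l_0}\Var_\mu(f_l)$, which is small for large $l_0$. Hence $ne_{m+1}\to0$, and
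\begin{equation}\label{eq:kill}
\sqrt n\,\norm{\bar A^*t}_\Hset\le o_P(1)\norm{t}_n\quad\text{uniformly over }t\in L^\perp .
\end{equation}

Both $B_n$ and $L$ are determined by $X$, so the set $\mathcal I$ of Lemma~\ref{lem:shatter} can be chosen as a function of $X$. Prescribe
\[
t_i=-\frac n{|\mathcal I|}\cdot\frac{g_n(x_i')-\mu(g_n)}{q(x_i,x_i')},\qquad i\in\mathcal I .
\]
With $C_0=2/(c_2^2\min q)$, these values extend to a vector of $C_0(B_n\cap L^\perp)$. Let $t=T_ng_n$ be the extension of least Euclidean norm. It is a function of $X$ and $(x_i')_{i\in\mathcal I}$.

Given $X$, the terms $t_i(Nf)_i$ with $i\in\mathcal I$ are independent, and each has mean $\frac n{|\mathcal I|}\Cov_\mu(g_n,f)$. Given $X$ and $(x_i')_{i\in\mathcal I}$, the terms with $i\notin\mathcal I$ are independent and centered. Since $|t_i|\le C_0$, \eqref{eq:mom} shows that $\sqrt n(N^*t-Jg_n)$ satisfies \eqref{eq:tight}. Together with \eqref{eq:kill}, this proves the claim.
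\end{proof}

\begin{lem}\label{lem:repair}
Let $B_n$ be as in Lemma~\ref{lem:hide}, and let $v_n$ be nearly balanced. There are $t_n\in\theta_nB_n$, with $\theta_n\to0$, such that $\sqrt n\,\norm{A^*(v_n-t_n)}_\Hset\to0$.
\end{lem}

\begin{proof}
Write $A^*v_n=Jg_n+\zeta_n/\sqrt n$. Since $\norm{g_n}_\infty\to0$, Lemma~\ref{lem:hide} gives $\sqrt n(A^*T_ng_n-Jg_n)\to0$.

Fix $\xi>0$. By tightness and the density of the range of $J$, there are fixed $g^1,\dots,g^K\in C(\Xset)$ such that, with probability at least $1-\xi$, $\zeta_n$ lies within $\xi$ of some $Jg^j$. Let $j$ be the nearest index, and put $t_n=T_ng_n+n^{-1/2}T_ng^j$. Since $K$ is finite, $\max_j\norm{A^*T_ng^j-Jg^j}_\Hset\to0$. So, with probability at least $1-\xi$,
\[
\sqrt n\,\norm{A^*(v_n-t_n)}_\Hset\le\xi+o_P(1).
\]
Moreover $t_n\in C_0\big(\norm{g_n}_\infty+n^{-1/2}\max_j\norm{g^j}_\infty\big)B_n$. Now let $\xi$ tend to zero sufficiently slowly with $n$.
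\end{proof}

\begin{lem}\label{lem:linear}
Let $V\subset\Rset^n$ be a subspace of dimension $p\ge\alpha n>0$, and let $B=V\cap[-1,1]^n$. Then $\frac12(20e)^{-1/\alpha}\le\Rad(B)\le\sqrt{p/n}$.
\end{lem}

\begin{proof}
If $\Pi$ projects onto $V$, then $|\sigma|_B\le\norm{\Pi\sigma}_n$, which gives the upper bound. For the lower bound, put $\theta=(20e)^{-1/\alpha}$ and let $y$ be uniform on the cube. By \eqref{eq:dual}, $n|y|_B$ is the $\ell_1$ distance from $y$ to $V^\perp$. The set $\{z\in V^\perp:\norm{z}_1\le2n\}$ has a $\theta n$-net in $\ell_1$ of size at most $(5/\theta)^{n-p}$. If $|y|_B\le\theta$, then $y$ is within $2\theta n$ of this net. An $\ell_1$ ball of that radius has volume $(4\theta n)^n/n!\le(4e\theta)^n$. Thus
\[
\Pr(|y|_B\le\theta)\le(5/\theta)^{n-p}(2e\theta)^n\le(10e\theta^\alpha)^n\le\tfrac12 ,
\]
and $\E|y|_B\ge\theta/2$. We can couple $y$ with $\sigma$ so that $\E[\sigma|y]=y$. Jensen's inequality then gives $\E|\sigma|_B\ge\E|y|_B$.
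\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}

Put $h=h_{u_\nu}$ and $c=d_\pi(u_\nu)$, so that $u_\nu=c+h-\Pop h$. Since $\Sigma_\nu$ annihilates constants, $\mu(u_\nu)=1$. Pairing $(I+\Sigma_\nu)u_\nu=u_\pi$ with $f-\Pop f$ gives
\begin{equation}\label{eq:balance}
\mu\big(u_\nu(f-\Pop f)\big)+\int\Cov_x(h,f)\,\nu(dx)=0\qquad\text{for all }f\in L^2(\mu).
\end{equation}
We have $\Cov_x(h,f)=\int\psi(x,y)f(y)\mu(dy)$, where $\psi(x,y)=q(x,y)(h(y)-\Pop h(x))$. So \eqref{eq:balance} says that, for almost every $y$,
\begin{equation}\label{eq:reg}
\Big(1+\int q(x,y)\nu(dx)\Big)h(y)=\Pop h(y)-c+\int u_\nu(x)q(x,y)\mu(dx)+\int\Pop h(x)q(x,y)\nu(dx).
\end{equation}
The right side is continuous. We may therefore take $h$, $u_\nu$ and $\psi$ to be continuous.

\paragraph{A comparison vector.}
Choose $\tilde u\in\Wset_n$, determined by $X$, with $\max_i|\tilde u_i-u_\nu(x_i)|\to0$. Put $v=\tilde u+\Pi Nh$. We claim that $v$ is nearly balanced. By Lemma~\ref{lem:small} below, it suffices to treat $u_\nu+\Pi Nh$. Expand
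\[
\ip{u_\nu+\Pi Nh}{Af}=\ip{u_\nu}{Af}+\ip{Nh}{\Pi\bar Af}+\ip{Nh}{\Pi Nf}.
\]
The first term is an average of independent variables with mean $\mu(u_\nu(f-\Pop f))$. Given $X$, the second is centered, with variance at most $C\norm{\bar Af}_n^2/n$. Given $X$, the third has mean $\int\Cov_x(h,f)\nu_n(dx)$. Treating its diagonal and off-diagonal parts separately bounds its conditional variance by $Cn^{-2}\sum_{i,j}\Pi_{ij}^2\Var_\mu(f)$, and $\sum_{i,j}\Pi_{ij}^2\le n$.

By \eqref{eq:mom}, all three fluctuations satisfy \eqref{eq:tight} after multiplication by $\sqrt n$. By \eqref{eq:balance}, the means add up to $\mu(g_nf)$, where
\[
g_n(y)=\int\psi(x,y)\,(\nu_n-\nu)(dx).
\]
Here $\mu(g_n)=0$, and $\norm{g_n}_\infty\to0$ because $\psi$ is uniformly continuous. This proves the claim.

Let $B_n=\Wset_n\cap[-1,1]^n$ on the event $p\ge\alpha n/2$, whose probability tends to one, and let $B_n=[-1,1]^n$ otherwise. By Lemma~\ref{lem:linear}, we can apply Lemma~\ref{lem:repair} and obtain $t$. Since $\ip{v}{\one}=\ip{\tilde u+Nh}{\one}\to1$, the vector $v'=(v-t)/\ip{v-t}{\one}$ satisfies
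\[
\norm{v'-v}_n\to0,\qquad F(v')=\norm{v}_n^2+o_P(1)=O_P(1).
\]
With probability tending to one, $v'$ is feasible for the problem without sign constraints. We also have $v_i\ge\min u_\nu-\Lambda\osc(h)-o_P(1)$ uniformly in $i$ when $\norm{\Pi}_{\infty\to\infty}\le\Lambda$. So under \eqref{eq:pos}, $v'$ is nonnegative as well.

\paragraph{Identifying the minimizer.}
Let $v^\circ=\Pi(c\one+Ah)=\Pi(u_\nu+Nh)$. Then $\norm{v^\circ-v'}_n\to0$. By \eqref{eq:test}, any feasible sequence $u$ with $F(u)=O_P(1)$ satisfies
\[
\ip{u}{v^\circ}=c+\ip{u}{Ah}\to c .
\]
Taking $u=v'$ gives $\norm{v^\circ}_n^2\to c$, and hence $\norm{\hat u}_n^2\le F(\hat u)\le c+o_P(1)$. Taking $u=\hat u$ gives
\[
\norm{\hat u-v^\circ}_n^2\le c-2c+c+o_P(1)=o_P(1).
\]
Finally, $\norm{\Pi R-R}_n\to0$, so
\[
\hat\rho_\pi=\ip{u_\nu+Nh}{\Pi R}+o_P(1)=\ip{u_\nu+Nh}{R}+o_P(1)\to\mu(u_\nu R).
\]

\paragraph{Small shifts.}
Fix $P_\pi$ and let $\xi=\norm{u_\pi-1}_\infty\le1/2$. Then $q$ is bounded above and below independently of $\mu$. The $L^2(\mu)$ norm of $u_\nu-1$ is at most $\xi$. Hence $c=1+O(\xi)$, and the $L^2(\mu)$ norm of $h$ is $O(\xi)$. Since $\int u_\pi(x)q(x,y)\mu(dx)=u_\pi(y)$, the right side of \eqref{eq:reg} is $O(\xi)$ uniformly in $y$. Thus $h=O(\xi)$ and $u_\nu=1+O(\xi)$ uniformly, and \eqref{eq:pos} holds for small $\xi$. \qed

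\begin{lem}\label{lem:small}
If $v_n$ is determined by $X$ and $\norm{v_n}_\infty\to0$, then $v_n$ is nearly balanced.
\end{lem}

\begin{proof}
Write $\bar f=f-\mu(f)$ and
\[
Z=\sup_{\norm{f}_\Hset\le1}\Big(\frac1n\sum_i|\bar f(x_i)|-\mu(|\bar f|)\Big)\ge0 .
\]
Symmetrization, contraction and the Rademacher bound for the unit ball of $\Hset$ give $\E Z=O(n^{-1/2})$. By the minimax theorem,
\[
\min_{\norm{g}_\infty\le\norm{v_n}_\infty}\ \sup_{\norm{f}_\Hset\le1}\big(\ip{v_n}{\bar f}-\mu(g\bar f)\big)
=\sup_{\norm{f}_\Hset\le1}\big(\ip{v_n}{\bar f}-\norm{v_n}_\infty\,\mu(|\bar f|)\big)\le\norm{v_n}_\infty Z .
\]
Let $g'$ be the minimizer of least $L^2(\mu)$ norm. Also $\ip{v_n}{\Pop\bar f}=\mu(g''\bar f)$, where $g''=\frac1n\sum_i(v_n)_i\,q(x_i,\cdot)$. Therefore $\norm{\bar A^*v_n-J(g'-g'')}_\Hset=o_P(n^{-1/2})$, and $\norm{g'-g''}_\infty\to0$. Finally, $\E[\norm{N^*v_n}_\Hset^2\,|\,X]\le C\norm{v_n}_\infty^2/n$ by \eqref{eq:mom}.
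\end{proof}

\section{Proof of Theorem~\ref{thm:discount}}

For $d\in\{\mu,d_\pi\}$, define the symmetric form
\[
Q_d(f,g)=\Cov_d(f,g)+\alpha\int\Cov_x(h_f,h_g)\,d(dx),
\]
and write $|f|^2=Q_{d_\pi}(f,f)\ge\Var_{d_\pi}(f)$. Since $\Var_d(f)=\min_cd((f-c)^2)$, each of the two terms of $Q_\mu(f,f)$ lies between $1-\delta$ and $1+\delta$ times its counterpart under $d_\pi$. By polarization,
\[
|Q_\mu(f,g)-Q_{d_\pi}(f,g)|\le\delta|f||g|,\qquad
|\Cov_\mu(f,g)-\Cov_{d_\pi}(f,g)|\le\delta|f|\sqrt{\Var_{d_\pi}(g)} .
\]

Let $b=u_\nu-1$ and $b_0=-(I+\alpha S)^{-1}\phi$. Their definitions give
\[
Q_\mu(b,g)=-d_\pi(\phi g)=Q_{d_\pi}(b_0,g)\quad\text{for all }g .
\]
Taking $g=b$ and using $d_\pi(\phi)=0$, we get $(1-\delta)|b|^2\le\delta|b|$. Taking $g=b-b_0$, we get $|b-b_0|\le\delta|b|$. Now $\rho_\nu=\mu(R)+\Cov_\mu(b,R)$ and $\tilde\rho=\mu(R)+\Cov_{d_\pi}(b_0,R)$. Therefore
\[
|\rho_\nu-\tilde\rho|\le\big(\delta|b|+|b-b_0|\big)\sqrt{\Var_{d_\pi}(R)}\le\frac{2\delta^2}{1-\delta}\sqrt{\Var_{d_\pi}(R)} .
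\]

If the chain is reversible, $\Pop$ is self-adjoint on $L^2(d_\pi)$, and $\int\Cov_x(f,g)\,d_\pi(dx)=d_\pi(f\,(I-\Pop^2)g)$. On centered functions this gives $S=(I+\Pop)(I-\Pop)^{-1}$, and so
\[
\alpha S(I+\alpha S)^{-1}=\alpha(I+\Pop)\big((1+\alpha)I-(1-\alpha)\Pop\big)^{-1}
=(1-\gamma)(I-\gamma\Pop)^{-1}\,\frac{I+\Pop}2 .
\]
The density of $\bar\mu$ with respect to $d_\pi$ is $1+\frac12(I+\Pop)\phi$. Expanding $(I-\gamma\Pop)^{-1}$ as a series proves the identity. \qed

\section{Proof of Theorem~\ref{thm:noridge}}

\paragraph{Part (a).}
Write the Gram matrix of the $2n$ unit vectors as $I+G$, so $G$ has zero diagonal. The vectors are the normalized columns of a $D\times2n$ Gaussian matrix, all of whose singular values are $\sqrt D(1+o_P(1))$. Hence $\norm{G}_{\rm op}\to0$. Let $K$ be the Gram matrix of $k$ on the $2n$ points, and let $\circ$ be the entrywise product. The Gram matrix of the new kernel is $e^{-\kappa}$ times
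\[
K+(e^\kappa-1)I+K\circ\sum_{l\ge1}\frac{\kappa^l}{l!}\,G^{\circ l}.
\]
Schur's inequalities give $\norm{G^{\circ l}}_{\rm op}\le\norm{G}_{\rm op}^l$ and, since $K$ is positive semidefinite with unit diagonal, $\norm{K\circ Y}_{\rm op}\le\norm{Y}_{\rm op}$. So the last term vanishes in operator norm. Evaluating the quadratic form at $(w,-w)$, the new loss is
\[
e^{-\kappa}\Big(\ell(w)+\big(2(e^\kappa-1)+o_P(1)\big)\norm{w}^2\Big)
\]
uniformly in $w$. Its minimizer satisfies $F(\hat u)\le(1+o_P(1))\min F$ with $\epsilon=2(e^\kappa-1)$. As noted in Appendix~\ref{app:setup}, this is all that the earlier proofs use.

\paragraph{Part (b).}
For a given loss, let $E_n$ be the event that every minimizer has $\hat\rho_\pi<\rho_\pi-\eta$. The feasible set is compact, so for fixed data this event persists under small uniform perturbations of the loss. By Fatou's lemma, $\Pr(E_n)$ is lower semicontinuous under almost sure uniform convergence of losses. Thus the set $O_j$ of kernels for which the unpenalized loss has $\Pr(E_n)>1-1/j$ for some $n\ge j$ is open.

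We show that $O_j$ is dense. Universal kernels are dense, since adding a small multiple of one to any kernel gives another. Fix a universal $k$ and $\epsilon>0$. The constant $\eta$ depends on neither, so Theorem~\ref{thm:iff}(b) gives $n\ge j$ with $\Pr(E_n)>1-1/j$ for the loss $\ell+\epsilon\norm{\cdot}^2$. Consider
\[
k_r(x,y)=k(x,y)+\tfrac\epsilon2\exp\big(-r\norm{k(x,\cdot)-k(y,\cdot)}_\Hset^2\big).
\]
The $2n$ points are almost surely distinct, and $k$ separates points. So the unpenalized loss of $k_r$ converges uniformly to $\ell+\epsilon\norm{\cdot}^2$ as $r\to\infty$. Hence $k_r\in O_j$ for large $r$, while $\norm{k_r-k}_\infty\le\epsilon/2$. The space of kernels is complete, and Baire's theorem shows that $\bigcap_jO_j$ is the required set. \qed

\section{Proof of Theorem~\ref{thm:reversal}}

Let $m(y)=\int q(x,y)\mu(dx)$. The reversed pairs have first marginal $m\mu=\Bpi\mu$ and transition kernel $\check P(dx|y)=q(x,y)\mu(dx)/m(y)$. Its density with respect to $m\mu$ is continuous and positive.

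A step of $P_\pi$ followed by a step of $\check P$ preserves $\mu$. This two-step chain has a positive continuous density, so $\mu$ is its only invariant distribution. If $\check d=d_\pi$, it would preserve $d_\pi$ too, which contradicts $\mu\ne d_\pi$.

Reversal leaves the function $\ell$, and hence $\hat w$, unchanged. Therefore
\[
|\hat\rho_\pi-\check\rho|=\Big|\sum_i\hat w_i\big(R(x_i)-R(x_i')\big)\Big|\le\norm{R}_\Hset\sqrt{\ell(\hat w)} .
\]
Compare $\hat w$ with the weights proportional to $u_\pi$. As $u_\pi$ is bounded above and below and $\E\norm{A^*u_\pi}_\Hset^2=O(1/n)$, we get $\E\,\ell(\hat w)=O(1/n)$. The triangle inequality completes the proof. \qed

\end{document}
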